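# The best achievable rate for conservative bounds on exceedance probabilities under monotonicity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be an increasing, possibly discontinuous, function of $d\ge2$ independent uniform inputs, with $d$ fixed, and let $p=P(g(\mathbf X)\le0)$. Any $n$ calls to $g$ provide a deterministic upper bound $p_n^+$ on $p$. Suppose that ideally placed calls would give $p_n^+-p\le n^{-u+o(1)}$, where $u\ge1/(d-1)$. We determine how much of this rate survives when $g$ is unknown. The uniform sequential design of Bousquet (2012) almost surely achieves the exponent $u/\theta_d(u)$, for an explicit function $\theta_d$. No sequential design, randomized or not, guarantees a larger exponent on this class. Nothing is lost if and only if $(\lfloor d/2\rfloor-1)u\le1$. For $d=4$ and $u\ge1$, the optimal exponent is $u(u+3)/(2u+2)$. When both bounds of the uniform design converge at power rates, we also find all possible pairs of exponents and the order of the Fisher information. The main tool is a version of the upper bound theorem for unions of orthants that takes volume into account. All rates are up to factors $n^{o(1)}$.

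*Résumé.* Pour une fonction croissante de $d\ge2$ entrées uniformes indépendantes, éventuellement discontinue, on suppose que $n$ appels idéalement placés majorent $p$ à $n^{-u+o(1)}$ près, avec $u\ge1/(d-1)$. On détermine le meilleur exposant qu'un plan séquentiel puisse alors garantir, et on montre que les tirages uniformes l'atteignent.

## 1. Introduction

Many reliability studies come down to evaluating
$$p=P(g(\mathbf X)\le0),$$
where $g$ is an expensive computer code and $\mathbf X$ is a random input of dimension $d$. If $g$ is increasing, one call settles its sign on a whole orthant. After $n$ calls, $p$ is therefore known to lie in an interval $[p_n^-,p_n^+]$. This is the principle of the monotonic reliability methods (MRM) of de Rocquigny (2009). The conservative bound $p_n^+$ is the one on which a safety argument relies (Bousquet, 2024).

Bousquet (2012) draws each new point uniformly from the region where the sign of $g$ is still unknown. He shows that both bounds converge to $p$, without giving a rate. He then builds a maximum likelihood estimator, proposes its inverse Fisher information as a benchmark, and calls for more elaborate designs in order to reduce this variance. The present article asks how much such designs could improve the conservative bound.

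The closest earlier results treat the two bounds together. Bousquet, Klein & Moutoussamy (2018) study the approximation of the limit state surface. Bai et al. (2025) prove that, for the best adaptive designs, the worst-case width $p_n^+-p_n^-$ over all increasing codes has order $n^{-1/(d-1)}$. In active learning, the uniform design is the selective sampler of Cohn, Atlas & Ladner (1994). Wiener, Hanneke & El-Yaniv (2015) relate its cost to the size of the smallest subsample that leaves the same classifiers consistent with the data.

The upper bound alone behaves differently. It depends only on the safe points, so an ideal design would never call $g$ in the failure set. A real design cannot avoid such calls. One must therefore know how complicated the failure set can be when the safe set is simple.

The classical answer is the upper bound theorem: the complement of a union of $K$ orthants has $O(K^{\lfloor d/2\rfloor})$ corners, and this order is attained (Bayer, Peeva & Sturmfels, 1998; Kaplan et al., 2008; see also Klamroth, Lacour & Vanderpooten, 2015). This count ignores the size of the corners, whereas only corners of sufficient volume matter here. We prove a version that accounts for volume, and it yields the optimal exponent in every dimension.

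Section 2 sets out the framework. Section 3 states the results. Section 4 constructs the examples behind the lower bound, and Section 5 discusses limitations. Proofs are gathered in the Appendix.

## 2. Material

### 2.1. Working assumptions and definitions

Fix $d\ge2$ and $\mathbb U=[0,1]^d$. The componentwise order, maximum and minimum are denoted by $\preceq$, $\vee$ and $\wedge$. The coordinate vectors are $\mathbf e_j$, and $|\ell|=\sum_j\ell_j$ for $\ell\succeq0$.

**Assumption 1.** The function $g$ is nondecreasing in each variable on $\mathbb U$.

**Assumption 2.** The input $\mathbf X$ is uniform on $\mathbb U$, and $0<p<1$.

These assumptions hold throughout. The failure set $\mathbb U^-=\{g\le0\}$ is a lower set, and the safe set $\mathbb U^+=\{g>0\}$ is an upper set. The reflection $x\mapsto\mathbf 1-x$ exchanges the two roles, so statements about these sets have mirror images with the signs exchanged.

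Given points $x_1,\dots,x_n$, the dominated subspaces and the bounds are
$$\mathbb U_n^-=\bigcup_{x_k\in\mathbb U^-}[0,x_k],\qquad \mathbb U_n^+=\bigcup_{x_k\in\mathbb U^+}[x_k,\mathbf 1],\qquad p_n^-=\operatorname{Vol}\mathbb U_n^-,\qquad p_n^+=1-\operatorname{Vol}\mathbb U_n^+.$$

**Definition 1.** Let $\delta_n(g)$ be the infimum of $p_n^+-p$ over all choices of $n$ points. For $u>0$, the class $\mathcal G_d(u)$ consists of the codes with $\delta_n(g)\le n^{-u+o(1)}$.

Every code belongs to $\mathcal G_d(1/(d-1))$, by Lemmas 2 and 3 below. Only $u\ge1/(d-1)$ is therefore considered.

### 2.2. Sequential designs and uniform MRM

A *sequential design* chooses $x_n$ as a measurable function of the previous points, the values of $g$ at those points, and auxiliary randomness. *Uniform MRM* draws $x_n$ uniformly from $\mathbb U\setminus(\mathbb U_{n-1}^-\cup\mathbb U_{n-1}^+)$, starting from the whole cube.

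It will be realized by rejection. Let $Z_1,Z_2,\dots$ be independent and uniform on $\mathbb U$, and accept a draw when it is not yet dominated. Let $N_m$ count the accepted draws among the first $m$, and put $\varepsilon^\pm(m)=|p^\pm_{N_m}-p|$. Only accepted draws cost a call.

### 2.3. Two exponents attached to the code

For $x\in\mathbb U^+$ and $x\in\mathbb U^-$ respectively, let
$$V^+(x)=\operatorname{Vol}(\mathbb U^+\cap[0,x]),\qquad V^-(x)=\operatorname{Vol}(\mathbb U^-\cap[x,\mathbf 1]).$$
These are the probabilities that one draw dominates $x$. In analogy with the wet part of a convex body (Bárány & Larman, 1988), define
$$W^\pm(t)=\operatorname{Vol}\{x\in\mathbb U^\pm:V^\pm(x)\le t\},\qquad \alpha^\pm=\limsup_{t\to0}\frac{\log(W^\pm(t)/t)}{\log(1/t)}.$$

**Lemma 1.** *Almost surely, $N_m\to\infty$ and*
$$\varepsilon^\pm(m)=m^{o(1)}\,W^\pm(1/m),\qquad N_m=m^{1+o(1)}\,(W^++W^-)(1/m).$$

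**Lemma 2.** *A code belongs to $\mathcal G_d(u)$ if and only if $\alpha^+\le1/(1+u)$.*

The exponents can also be read on grids. For a shift $\xi\in[0,1)^d$ and a level $\ell\in\{0,1,2,\dots\}^d$, let
$$\Gamma_\ell=\xi+\prod_j2^{-\ell_j}\mathbb Z.$$
Let $K^+(\ell)$ count the minimal points of $\mathbb U^+\cap\Gamma_\ell$, and $K^-(\ell)$ the maximal points of $\mathbb U^-\cap\Gamma_\ell$.

**Lemma 3.** *If $K^+(\ell)=O(2^{\gamma|\ell|})$ for some shift and some $\gamma\ge0$, then $\alpha^+\le\gamma$. Conversely, if $\alpha^+<\gamma$, such a shift exists. The same holds for $K^-$ and $\alpha^-$. Moreover, $0\le\alpha^\pm\le1-1/d$.*

## 3. Optimal rates of convergence

### 3.1. The conservative bound

A *block system* is a list of positive integers $d_1,\dots,d_r$ with sum at most $d$. Define
$$\theta_d(u)=\max\frac{r+T}{1+T},\qquad T=\sum_{i=1}^r\frac{d_i}{(d_i-1)u-1},\tag{1}$$
where the maximum is over block systems with $(d_i-1)u>1$ for all $i$. If there is no such system, set $\theta_d(u)=1$.

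**Theorem 3.1.** *Let $u\ge1/(d-1)$.*

*(a) For every $g\in\mathcal G_d(u)$, uniform MRM almost surely satisfies*
$$p_n^+-p\le n^{-u/\theta_d(u)+o(1)}.$$

*(b) For every sequential design there is a code $g\in\mathcal G_d(u)$, with values in $\{-1,1\}$, on which this design almost surely satisfies*
$$p_n^+-p\ge n^{-u/\theta_d(u)-o(1)}.$$

In (b), a single code serves for all large $n$, and the design may depend on $u$. Uniform MRM does not use $u$, yet its exponent is optimal on every class.

One has $\theta_d(u)>1$ exactly when two blocks are available in (1), that is, when $(\lfloor d/2\rfloor-1)u>1$. Up to this threshold, uniform MRM matches the ideal exponent. Beyond it, no design does so on the whole class. Table 1 lists the first cases.

| $d$ | range of $u$ | optimal exponent $u/\theta_d(u)$ |
|---|---|---|
| any | $(\lfloor d/2\rfloor-1)u\le1$ | $u$ |
| 4 | $u\ge1$ | $u(u+3)/(2u+2)$ |
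| 5 | $u\ge1$ | $u(2u^2+4u-4)/(4u^2+u-3)$ |
| 6 | $1/2\le u\le5/2$ | $u(2u+5)/(4u+4)$ |
| 6 | $u\ge5/2$ | $u(u+5)/(3u+3)$ |

*Table 1. The best exponent that a sequential design can guarantee on $\mathcal G_d(u)$, for $u\ge1/(d-1)$.*

**Remark 1.** Bousquet (2012) begins with a few deterministic calls. This does not affect (a): with the same draws $Z_k$, the initialization can only reduce the errors and the number of accepted draws.

### 3.2. Both bounds and the Fisher information

Say that a code *has exponents* $(\rho^+,\rho^-)\in[0,\infty)^2$ if uniform MRM almost surely gives $|p_n^\pm-p|=n^{-\rho^\pm+o(1)}$.

**Theorem 3.2.** *A pair $(\rho^+,\rho^-)$ is the pair of exponents of some code if and only if, up to order, it equals*
$$\Big(\frac u\vartheta,\ \frac{1+u}\vartheta-1\Big)\qquad\text{with }u\ge\frac1{d-1},\quad1\le\vartheta\le\theta_d(u).$$
*In particular, with $\rho=\min(\rho^+,\rho^-)$, the two exponents are equal whenever $(\lfloor d/2\rfloor-1)\rho\le1$.*

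For $d=4$, the condition reads $\rho\ge1/3$ and $|\rho^+-\rho^-|\le\frac12(1-1/\rho)_+$. The central limit theorem of Bousquet (2012) assumes that $(p_n^+-p)/(p-p_n^-)\to1$. Among codes having exponents, Theorem 3.2 identifies the rates at which this assumption can fail by a power of $n$.

The benchmark variance of that article is $J_n^{-1}(p)$, where
$$J_n(p)=\sum_{k=0}^{n-1}\mathrm E\Big[\frac1{(p-p_k^-)(p_k^+-p)}\Big].$$

**Proposition 3.1.** *If a code has exponents $(\rho^+,\rho^-)$, then $J_n^{-1}(p)=n^{-1-\rho^+-\rho^-+o(1)}$.*

For such codes, the last two results give the smallest benchmark variance compatible with a width $n^{-\rho+o(1)}$. For $d=4$, it is $n^{-1-2\rho-(1-1/\rho)_+/2+o(1)}$.

### 3.3. An upper bound theorem that accounts for volume

For a block system, write $b_i=1-1/d_i$. For $0\le\alpha<\beta$, define the continuous function
$$\Phi(\alpha,\beta)=\max_{\text{block systems}}\ \sum_{i:\,b_i>\beta}\frac{b_i-\beta}{b_i-\alpha}.$$

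**Theorem 3.3.** *Let $0\le\alpha<\beta$, and suppose that $\Phi=\Phi(\alpha,\beta)$ satisfies $\alpha\Phi\le\beta$. For every $\epsilon>0$ there is $C=C(d,\alpha,\beta,\epsilon)$ such that, for every lower set $\mathbb U^-\subset\mathbb U$ with complement $\mathbb U^+$, every shift and every level $L$,*
$$K^-(L)\le C\,2^{(\beta+\epsilon)|L|}\Big(\max_{\ell\preceq L}\,2^{-\alpha|\ell|}\big(K^+(\ell)+d\big)\Big)^{\Phi}.$$

**Remark 2.** Each minimal safe point of a coarse grid is obtained by rounding up one of a finer grid. Hence $K^+(\ell)\le K^+(L)$ for $\ell\preceq L$. Take $d=4$, $\alpha=0$ and $\beta=3/8$, so that $\Phi=1/2$. With $m=2^{|L|}$ and $K=K^+(L)\ge1$, the theorem gives
$$K^-(L)=O\big(m^{3/8+\epsilon}K^{1/2}\big).$$
For $m^{1/4+\epsilon}\le K\le m^{3/4-3\epsilon}$, this improves both the classical bound $O(K^2)$ and the antichain bound $O(m^{3/4})$.

The link with (1) is an identity. If $\alpha=1/(1+u)$, then $b_i>\alpha$ means $(d_i-1)u>1$. For a system of such blocks and $\beta=\vartheta\alpha$,
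$$\sum_{i=1}^r\frac{b_i-\beta}{b_i-\alpha}=r-(\vartheta-1)T,\qquad\text{which is }\ge\vartheta\text{ if and only if }\vartheta\le\frac{r+T}{1+T}.\tag{2}$$

**Proposition 3.2.** *If $u\ge1/(d-1)$ and $\alpha^+\le1/(1+u)$, then $\alpha^-\le\theta_d(u)/(1+u)$. The same holds with the signs exchanged.*

## 4. Extremal examples

The examples combine two known devices. Products of staircases create many corners from few orthants, as in the extremal cases of the classical upper bound theorem. Safe cells are then hidden at some of these corners, as in the lower bound of Angluin (1988) for learning monotone formulas from membership queries. The volumes are tuned here to match Theorem 3.3.

Fix $u\ge1/(d-1)$ and $1\le\vartheta\le\theta_d(u)$. Put $\alpha=1/(1+u)$ and $\beta=\vartheta\alpha$.

**Parameters.** Suppose first that $u>1/(d-1)$. There is a block system with all $b_i>\beta$ and
$$\sum_i\frac{b_i-\beta}{b_i-\alpha}\ge\frac\beta\alpha.$$
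If $\vartheta=1$, take the single block $d_1=d$. Otherwise take a maximizer in (1), apply (2), and discard the blocks with $b_i\le\beta$.

For a suitable $\sigma\in(0,1]$, the numbers $\lambda_i=2\sigma\alpha/(b_i-\alpha)$ then satisfy
$$\lambda_i(b_i-\alpha)\le2\alpha,\qquad\sum_i\lambda_i(b_i-\beta)=2\beta.\tag{3}$$
For $k\ge1$, put $s_i=s_i(k)=2^{\lceil k\lambda_i/d_i\rceil}$.

If $u=1/(d-1)$, then $\vartheta=1$. In this case take the single block $d_1=d$ and $s_1=2^{k^2}$. In all cases, choose disjoint sets of coordinates $D_i$ of sizes $d_i$.

**A sequence of boxes.** Let $I_k=[1-2^{1-k},1-2^{-k})$ for $k\ge1$, and $I_\infty=\{1\}$. Consider a point with $x_1\in I_k$ and $1-x_2\in I_l$. Declare it safe if $k>l$, and failing if $k<l$ or $k=l=\infty$. The remaining points form the mutually incomparable boxes
$$R_k=I_k\times(1-I_k)\times[0,1]^{d-2},\qquad\operatorname{Vol}R_k=4^{-k}.$$

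**Inside a box.** For $j\in D_i$, cut the $j$th side of $R_k$ into $s_i$ equal intervals, numbered increasingly by $a_j=0,\dots,s_i-1$. A cell is failing if
$$\sum_{j\in D_i}a_j\le s_i-1\quad\text{for every }i,$$
and safe otherwise. Call it a *top cell* if equality holds for every $i$.

The cells have volume $t_k=4^{-k}\prod_is_i^{-d_i}$. The number $M_k$ of top cells has order $\prod_is_i^{d_i-1}$. By (3), or directly when $u=1/(d-1)$,
$$M_k=t_k^{-\beta+o(1)},\qquad\log t_{k+1}\sim\log t_k.\tag{4}$$

**Hidden cells.** Independently, switch each top cell of $R_k$ to safe with probability $\pi_k=\frac12t_k^{\beta-\alpha}$. The top cells are the maximal failing cells, so the safe set remains an upper set. Let $g=1$ on it and $g=-1$ elsewhere.

**Proposition 4.1.** *For this random code:*

*(a) almost surely, $W^+(t)=t^{1-\alpha+o(1)}$ and $W^-(t)=t^{1-\beta+o(1)}$ as $t\to0$;*

*(b) every sequential design almost surely satisfies*
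$$p_n^+-p\ge n^{-(1-\alpha)/\beta-o(1)},\qquad p-p_n^-\ge n^{-(1-\beta)/\beta-o(1)}.$$

## 5. Discussion

On each class $\mathcal G_d(u)$, the guaranteed exponent of the conservative bound cannot be raised by replacing uniform sampling with another sequential rule. Three limits of this conclusion should be kept in mind.

**Statistical estimation.** Theorem 3.1 concerns bounds that hold with certainty. It does not restrict estimators or confidence bounds. Proposition 3.1 gives the order of the Fisher information of the uniform design, and asserts no optimality of the maximum likelihood estimator.

**Smooth codes.** The examples are discontinuous and have infinitely many steps. Designs that use the values of a smooth code are outside the scope of the lower bound. Also, if $g$ is $C^1$ near an interior zero where all partial derivatives are positive, then $W^\pm(t)\ge ct^{1/d}$ and $\alpha^\pm=1-1/d$. Values $u>1/(d-1)$ therefore describe codes without such a point, for instance codes with inactive inputs or threshold effects.

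**Subpolynomial factors.** The proof of Theorem 3.3 uses compactness and gives no effective constant. Other designs may still gain logarithmic or constant factors. Likewise, equality of $\rho^+$ and $\rho^-$ does not imply that the ratio of the two errors tends to 1.

## Appendix. Proofs

### Preliminary inequalities

It suffices to treat the sign $+$. Along a line parallel to $\mathbf e_1$, the function $V^+$ is the integral of a nondecreasing cross-sectional volume. It is therefore convex, and it starts from $0$ where the line enters $\mathbb U^+$. Integration over these lines gives
$$W^\pm(\lambda t)\ge\lambda W^\pm(t)\qquad(0<\lambda\le1).\tag{5}$$
Thus $W^\pm(t)/t$ is positive and nonincreasing, and $\alpha^\pm\ge0$.

Let $B$ be a box with lower vertex $a$ whose interior lies in $\mathbb U^+$. Then $V^+(x)\ge\prod_j(x_j-a_j)$ on this interior. For $0<\gamma<1$, Markov's inequality applied to $\prod_j(x_j-a_j)^{\gamma-1}$ gives
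$$\operatorname{Vol}\{x\in B:V^+(x)\le t\}\le\gamma^{-d}t^{1-\gamma}(\operatorname{Vol}B)^\gamma.\tag{6}$$
This has two consequences. First,
$$\alpha^\pm\le\gamma\ \text{ if }\mathbb U^\pm\text{ is, up to a null set, a union of boxes }B\text{ with }\sum_B(\operatorname{Vol}B)^\gamma<\infty.\tag{7}$$
Second, put $\eta(t)=\inf_{0<\gamma<1}\gamma^{-d}t^{1-\gamma}=t^{1+o(1)}$. One point dominates a volume at most $\eta(t)$ of $\{V^\pm\le t\}$. Every set of $n$ points therefore satisfies
$$W^\pm(t)\le|p_n^\pm-p|+n\,\eta(t).\tag{8}$$

### Proof of Lemma 1

Drop the sign. A rejected draw would not enlarge the dominated subspaces. So $x$ remains non-dominated after $m$ draws with probability $(1-V(x))^m$. By (5),
$$\mathrm E\,\varepsilon(m)\le\int e^{-mV(x)}dx=\int_0^\infty W(s/m)e^{-s}ds\le2W(1/m).\tag{9}$$

Take $m=2^k$ and $t=1/(mk^2)$. The expected dominated fraction of $\{V\le t\}$ is at most $k^{-2}$. Markov's inequality, the Borel–Cantelli lemma and (5) give, almost surely for large $k$,
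$$\frac{W(1/m)}{2k^2}\le\frac{W(t)}2\le\varepsilon(m)\le k^2W(1/m).$$
Monotonicity and (5) extend the estimate $\varepsilon(m)=m^{o(1)}W(1/m)$ to all $m$.

The conditional acceptance probabilities of the first $m$ draws sum to
$$\Sigma_m=\sum_{k<m}\big(\varepsilon^+(k)+\varepsilon^-(k)\big).$$
Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, Theorem 12.15) states that, almost surely, $N_m$ is bounded if $\Sigma_m$ is bounded, and $N_m\sim\Sigma_m$ otherwise. If $N_m$ were bounded, the terms of $\Sigma_m$ would eventually be constant and positive. The first case is thus impossible, and $N_m\sim\Sigma_m\to\infty$.

The function $Q(m)=m(W^++W^-)(1/m)$ is nondecreasing by (5). Hence
$$\Sigma_m\le m^{o(1)}\sum_{k\le m}Q(k)/k\le m^{o(1)}Q(m).$$
Conversely, $\Sigma_m\ge m(\varepsilon^+(m)+\varepsilon^-(m))=m^{o(1)}Q(m)$. ∎

### Proof of Lemma 2

Put $\alpha=1/(1+u)$. If $g\in\mathcal G_d(u)$, then (8) with $n=\lceil t^{-\alpha}\rceil$ gives $W^+(t)\le t^{1-\alpha-o(1)}$, because $u\alpha=1-\alpha$.

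Conversely, let $\alpha^+\le\alpha<\gamma<1$. By (9), $\mathrm E\,\varepsilon^+(m)=O(m^{\gamma-1})$. The expected number of accepted safe draws among the first $m$ is $\sum_{k<m}\mathrm E\,\varepsilon^+(k)=O(m^\gamma)$. By Markov's inequality, some realization provides $O(m^\gamma)$ safe points with error $O(m^{\gamma-1})$. Thus $\delta_n(g)=O(n^{-(1-\gamma)/\gamma})$. Let $\gamma$ decrease to $\alpha$. ∎

### Proof of Lemma 3

Write $\lfloor x\rfloor_\ell$ for the largest point of $\Gamma_\ell$ below $x$, and $\lceil x\rceil_\ell$ for the smallest one above $x$.

For $x$ in the interior of $\mathbb U^+$, choose a minimal $\ell$ such that $v=\lfloor x\rfloor_\ell\in\mathbb U^+$.

- If $\ell_j\ge1$, then $\lfloor x\rfloor_{\ell-\mathbf e_j}\notin\mathbb U^+$. This point is either $v$ or $v-2^{-\ell_j}\mathbf e_j$, so it is the latter.
- If $\ell_j=0$, then $v-\mathbf e_j\notin\mathbb U$.

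So $v$ is minimal in $\mathbb U^+\cap\Gamma_\ell$. The grid cells with such lower vertices, intersected with $\mathbb U$, therefore cover the interior of $\mathbb U^+$. The boundary of an upper set is null. If $K^+(\ell)=O(2^{\gamma|\ell|})$, then (7) applies with every exponent in $(\gamma,1)$, and $\alpha^+\le\gamma$.

An antichain meets each grid line in the finest direction at most once. Hence $K^+(\ell)\le2^d2^{(1-1/d)|\ell|}$, and $\alpha^+\le1-1/d$.

For the converse, choose $\xi$ uniformly. A minimal point of $\mathbb U^+\cap\Gamma_\ell$ has $V^+\le2^{-|\ell|}$, so
$$\mathrm E\,K^+(\ell)\le2^{|\ell|}W^+(2^{-|\ell|}).$$
If $\gamma>\alpha^+$, the series $\sum_\ell K^+(\ell)2^{-\gamma|\ell|}$ has finite expectation. It is therefore finite for some shift. ∎

### Two lemmas on submodular functions

Theorem 3.3 will be deduced from an inequality for the entropy of a random corner, viewed at all levels simultaneously. The gain comes from coordinates that are determined by others, as in the coding lemma of Paturi, Pudlák & Zane (1999). The next lemma adapts the greedy argument of Gopalan et al. (2012) for locally recoverable codes.

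In both lemmas, $\alpha$, $\beta$ and $\Phi$ are as in Theorem 3.3.

**Lemma 4.** *Let $J$ be a nonempty set of at most $d$ elements, with weights $\lambda_j>0$, and write $\lambda(D)=\sum_{j\in D}\lambda_j$. Let $\kappa$ be a nondecreasing submodular function on subsets of $J$, with $\kappa(\emptyset)=0$ and $\kappa(\{j\})\le\lambda_j$. Let $c\in\mathbb R$. Suppose each $j\in J$ belongs to a set $B_j\subset J$ with*
$$\kappa(B_j)=\kappa(B_j\setminus\{j\}),\qquad\kappa(B_j)-\alpha\lambda(B_j)\le c.$$
*Then $\kappa(J)-\beta\lambda(J)\le\Phi c$.*

*Proof.* Let $E_0$ minimize the submodular function $f=\kappa-\alpha\lambda$. Then $f(E_0)\le0$ and $c-f(E_0)\ge0$. We first note that
$$\kappa(E_0)-\beta\lambda(E_0)\le\Phi f(E_0).\tag{10}$$
Indeed, both sides are affine in $\kappa(E_0)\in[0,\alpha\lambda(E_0)]$. The inequality holds at the two endpoints because $\alpha\Phi\le\beta$ and $\alpha<\beta$.

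While $E_{s-1}\ne J$, choose $j\notin E_{s-1}$ of largest weight and put $E_s=E_{s-1}\cup B_j$. Let $D_s=E_s\setminus E_{s-1}$, of size $d_s$, and let $\kappa_s=\kappa(E_s)-\kappa(E_{s-1})$. Submodularity and monotonicity give $\kappa(E_s)=\kappa(E_s\setminus\{j\})$. Therefore
$$\kappa_s\le\lambda(D_s)-\lambda_j\le b_s\lambda(D_s),\qquad b_s=1-1/d_s.$$
Also,
$$\kappa_s-\alpha\lambda(D_s)=f(E_s)-f(E_{s-1})\le f(B_j)-f(B_j\cap E_{s-1})\le c-f(E_0).$$
The function $x\mapsto(x-\beta)/(x-\alpha)$ increases for $x>\beta$. So either $\kappa_s-\beta\lambda(D_s)\le0$, or $b_s>\beta$ and
$$\kappa_s-\beta\lambda(D_s)\le\frac{b_s-\beta}{b_s-\alpha}\,\big(c-f(E_0)\big).$$
The $d_s$ have sum at most $d$. These increments therefore total at most $\Phi\,(c-f(E_0))$. Adding (10) concludes. ∎

**Lemma 5.** *Let $h:[0,\infty)^d\to\mathbb R$ be nondecreasing and 1-Lipschitz for the $\ell^1$ norm, with $h(0)=0$ and*
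$$h(y\vee z)+h(y\wedge z)\le h(y)+h(z).$$
*Let $\bar L\ne0$, let $c\ge0$, and let $\mathcal C\subset[0,\bar L]$ be compact. Assume:*

- *(C1) for each $i$, some $\ell^i\in\mathcal C$ has $\ell^i_i=\bar L_i$;*
- *(C2) if $\ell\in\mathcal C$, $0\preceq z\preceq\ell$ and $z\ne\ell$, there are $y\in\mathcal C$ and $j$ with $y\preceq z$ and $y_j=z_j<\ell_j$;*
- *(C3) $h(y-y_j\mathbf e_j)=h(y)$ for all $y\in\mathcal C$ and all $j$;*
- *(C4) $F(y):=h(y)-\alpha|y|\le c$ for all $y\in\mathcal C$.*

*Then $h(\bar L)-\beta|\bar L|\le\Phi c$.*

*Proof.* We build a path from $0$ to $\bar L$ and apply Lemma 4 to the derivatives along it.

**1. A path to each $\ell^i$.** Let $\mathcal D$ be the set of finite joins (componentwise maxima) of elements of $\mathcal C\cup\{0\}$. It is compact, since $d$ elements suffice in any join.

Property (C3) extends to $\mathcal D$. Indeed, given $w\in\mathcal D$ with $w_j>0$, take $y\in\mathcal C$ with $y\preceq w$ and $y_j=w_j$. Submodularity applied to $y$ and $w-w_j\mathbf e_j$ gives $h(w)\le h(w-w_j\mathbf e_j)$.

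Between distinct elements $a\preceq a'$ of $\mathcal D$ lies a third. To see this, put $z=(a+a')/2$, and choose $\ell\in\mathcal C$ with $\ell\preceq a'$ and $\ell\not\preceq z$. Apply (C2) to $\ell$ and $z\wedge\ell$. It gives $y\preceq z$ and $j$ with $y_j=z_j<a'_j$. Then $a_j<y_j<a'_j$, and $a\vee y$ lies strictly between $a$ and $a'$.

Take a maximal chain in $\mathcal D\cap[0,\ell^i]$. It is compact, contains $0$ and $\ell^i$, and has no two consecutive elements. So $y\mapsto|y|$ maps it bijectively onto $[0,S_i]$, where $S_i=|\ell^i|$. The inverse map $s\mapsto y^i(s)$ is a nondecreasing Lipschitz path in $\mathcal D$ from $0$ to $\ell^i$.

**2. A common schedule.** Given positions $s_i\in[0,S_i]$, put
$$w=\bigvee_iy^i(s_i),\qquad P_i=F(w\wedge\ell^i).$$
Call $i$ *unfinished* if $s_i<S_i$.

Fix an integer $N$ and start with all $s_i=0$. Repeatedly choose an unfinished index with smallest $P_i$, and increase $s_i$ by $S_i/N$ at unit speed. The process ends at time $S=\sum_iS_i$. Along a subsequence of $N\to\infty$, the functions $s_i(t)$ converge uniformly to nondecreasing Lipschitz functions on $[0,S]$. From now on, $s_i$, $w$ and $P_i$ refer to this limit. By (C1), $w(0)=0$ and $w(S)=\bar L$.

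For $t<S$, let $P(t)$ be the minimum of $P_i(t)$ over unfinished indices. Then
$$P_i(t)>P(t)\quad\Longrightarrow\quad s_i\text{ is constant near }t.\tag{11}$$
Indeed, in a fixed neighborhood of $t$ and for large $N$, an index attaining $P(t)$ is unfinished and has a smaller value than $i$. So $i$ is not selected there.

The function $P$ is Lipschitz between the finishing times, and it can only jump upward at those times. Moreover, $P(0)=0$ and $P_i(S)=F(\ell^i)\le c$. Hence
$$\int_0^SP'(t)\,dt\le c.\tag{12}$$

**3. The inequality for derivatives.** Put $w^i(t)=y^i(s_i(t))$. Fix $t\in(0,S)$ at which $w$, $h\circ w$, $P$, and all the $w^i$ and $P_i$ are differentiable. Almost every $t$ qualifies. We claim that
$$\frac d{dt}\big(h(w)-\beta|w|\big)\le\Phi\,P'(t).\tag{13}$$

Let $\lambda=w'(t)$ and $J=\{j:\lambda_j>0\}$. If $J$ is empty, both sides vanish, since each $P_i$ is a Lipschitz function of $w$.

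Otherwise, let $\lambda_D$ be the vector $\lambda$ with its coordinates outside $D$ set to zero. Along a suitable sequence $\tau\downarrow0$, the limits
$$\kappa(D)=\lim\frac{h(w(t)+\tau\lambda_D)-h(w(t))}\tau\qquad(D\subset J)$$
all exist. The function $\kappa$ is nondecreasing and submodular, with $\kappa(\emptyset)=0$, $\kappa(\{j\})\le\lambda_j$ and $\kappa(J)=(h\circ w)'(t)$.

Given $j\in J$, choose $i$ with $w^i_j(t)=w_j(t)$, and set
$$A=\{q\in J:w^i_q(t)=w_q(t)\},\qquad B_j=\{q\in J:w_q(t)<\ell^i_q\}.$$
Whenever the nonnegative function $w_q-w^i_q$ vanishes at $t$, so does its derivative. Thus $w^i_q$ has derivative $\lambda_q>0$ for $q\in A$. It follows that $j\in A\subset B_j$, that $i$ is unfinished, and that $s_i$ is not constant near $t$. By (11), $P_i(t)=P(t)$. Since $P_i\ge P$ near $t$, also $P_i'(t)=P'(t)$.

The vector
$$w(t)\vee w^i(t+\tau)=w(t)+\tau\lambda_A+o(\tau)$$
belongs to $\mathcal D$. By (C3) and monotonicity, lowering its $j$th coordinate to $w_j(t)$ leaves $h$ unchanged. So $\kappa(A)=\kappa(A\setminus\{j\})$, and submodularity gives $\kappa(B_j)=\kappa(B_j\setminus\{j\})$.

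Finally, put $z=w(t)\wedge\ell^i$. Then $w(t+\tau)\wedge\ell^i=z+\tau\lambda_{B_j}+o(\tau)$. The vectors $z$ and $w(t)$ agree on $B_j$, so submodularity gives
$$h(w(t)+\tau\lambda_{B_j})-h(w(t))\le h(z+\tau\lambda_{B_j})-h(z).$$
Therefore $\kappa(B_j)-\alpha\lambda(B_j)\le P_i'(t)=P'(t)$.

Lemma 4, with constant $P'(t)$, proves (13). Integrating and using (12) concludes. ∎

### Proof of Theorem 3.3

**1. Safe corners near a failing corner.** Consider the upper set $\mathcal I=[0,\infty)^d\setminus\mathbb U^-$. A *corner of level $\ell$* is a minimal point of $\mathcal I\cap\Gamma_\ell$. Corners lie in $[0,2]^d$. There are at most $K^+(\ell)+d$ of level $\ell$, because for each $j$ at most one of them has $j$th coordinate above 1.

Let $x$ be maximal in $\mathbb U^-\cap\Gamma_L$. Say that $v$ is *$\ell$-close* to $x$ if $|v_k-x_k|\le2\cdot2^{-\ell_k}$ for all $k$. Let $\mathcal C(x)$ be the set of levels $\ell\preceq L$ having a corner that is $\ell$-close to $x$.

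*Claim.* Let $z\preceq L$. Suppose that $a\in\mathcal I\cap\Gamma_z$ is $z$-close to $x$ and that $a-2^{-z_j}\mathbf e_j\notin\mathcal I$. Then some $y\in\mathcal C(x)$ satisfies $y\preceq z$ and $y_j=z_j$.

To prove it, choose $y$ minimal among the levels with $y\preceq z$, $y_j=z_j$ and $\lfloor a\rfloor_y\in\mathcal I$. Put $w=\lfloor a\rfloor_y$. If $y_k\ge1$, then $w-2^{-y_k}\mathbf e_k\notin\mathcal I$. For $k=j$ this follows from the hypothesis. For $k\ne j$ it follows from minimality, as in the proof of Lemma 3.

Take a corner $v\preceq w$ of level $y$. If $y_k\ge1$, then $v_k=w_k$, so
$$|v_k-x_k|\le(2^{-y_k}-2^{-z_k})+2\cdot2^{-z_k}\le2\cdot2^{-y_k}.$$
If $y_k=0$, the bound $|v_k-x_k|\le2$ is automatic. The claim is proved.

Applied to $a=x+2^{-L_i}\mathbf e_i$, the claim shows that $\mathcal C(x)$ satisfies (C1), with $L$ in place of $\bar L$.

It also satisfies (C2) for integer $z$. Let $v$ be an $\ell$-close corner of level $\ell$, and let $A=\{k:z_k<\ell_k\}$. Start from $\lceil v\rceil_z\in\mathcal I$, and subtract $2^{-z_k}\mathbf e_k$ successively for $k\in A$. The final point is in $\Gamma_\ell$, lies below $v$ and differs from $v$. It is therefore outside $\mathcal I$.

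The last point $a$ inside $\mathcal I$ thus has $a-2^{-z_j}\mathbf e_j\notin\mathcal I$ for some $j\in A$. It agrees with $v$ outside $A$, while for $k\in A$,
$$|a_k-x_k|\le2^{-z_k}+2\cdot2^{-\ell_k}\le2\cdot2^{-z_k}.$$
So $a$ is $z$-close to $x$, and the claim gives (C2).

**2. Passage to a limit.** Suppose the theorem fails for some $\epsilon$. Take counterexamples for $C=1,2,\dots$, and put $\Lambda=|L|$. Since $K^\pm(\ell)\le2^{|\ell|+d}$, necessarily $\Lambda\to\infty$.

Along a subsequence, $L/\Lambda\to\bar L$ with $|\bar L|=1$, and the maximum in the theorem equals $2^{c\Lambda+o(\Lambda)}$ for some finite $c\ge0$. Then
$$\log_2K^-(L)\ge(\beta+\epsilon+\Phi c-o(1))\Lambda.\tag{14}$$

The nonempty compact subsets of $[0,1]^d$ form a compact space for the Hausdorff distance. Partition this space into at most $\Lambda$ parts, with diameters tending to zero. For a set $E$ of at least $K^-(L)/\Lambda$ maximal points $x$, the sets $\mathcal C(x)/\Lambda$ lie in the same part. Along a further subsequence they converge, uniformly in $x\in E$, to a compact set $\mathcal C\subset[0,\bar L]$.

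Property (C1) passes to the limit. For (C2), write $[\,\cdot\,]$ for the integer part. Approximate $\ell\in\mathcal C$ by $\ell'/\Lambda$, with $\ell'\in\mathcal C(x)$ and $x\in E$. Put $z'_k=\ell'_k$ if $z_k=\ell_k$, and $z'_k=[\Lambda z_k]$ otherwise. For large $\Lambda$, one has $z'_k<\ell'_k$ exactly when $z_k<\ell_k$. Apply the integer property to $\ell'$ and $z'$, and take a convergent subsequence with $j$ fixed.

**3. Entropy.** Let $Y$ be uniform on $E$, and let $H(\ell)$ be the Shannon entropy of $\lfloor Y\rfloor_\ell$, in bits. The grids are nested. Hence $H$ is nondecreasing, $H(0)\le d$, and $H(\ell+\mathbf e_j)\le H(\ell)+1$.

The function $H$ is also submodular. Indeed, the rounding at level $\ell\vee\ell'$ is equivalent to the pair of roundings at levels $\ell$ and $\ell'$, and the rounding at level $\ell\wedge\ell'$ is a function of each of them.

Along a subsequence, $H([\Lambda y])/\Lambda$ therefore converges locally uniformly to a function $h$ as in Lemma 5. Since $H(L)=\log_2\#E$, inequality (14) gives
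$$h(\bar L)\ge\beta+\epsilon+\Phi c.\tag{15}$$

It remains to check (C3) and (C4). Fix $y\in\mathcal C$. For each $x\in E$, choose $y(x)\in\mathcal C(x)$ with $y(x)=\Lambda y+o(\Lambda)$ uniformly in $x$. Choose also a corner $v(x)$ of level $y(x)$ that is $y(x)$-close to $x$. The level $y(x)$ takes at most $(\Lambda+1)^d$ values. Given $y(x)$, knowing either $v_k(x)$ or the $k$th coordinate of $\lfloor x\rfloor_{[\Lambda y]}$ leaves $2^{o(\Lambda)}$ possibilities for the other.

There are at most $2^{(\alpha|y|+c+o(1))\Lambda}$ corners at each of these levels. The same bound thus holds for the number of values of $\lfloor Y\rfloor_{[\Lambda y]}$, which proves (C4).

The corners of one level form an antichain, so any $d-1$ coordinates of a corner determine the remaining one. Hence the coordinates of $\lfloor Y\rfloor_{[\Lambda y]}$ other than the $j$th leave $2^{o(\Lambda)}$ possibilities for the $j$th. This proves (C3).

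Lemma 5 now gives $h(\bar L)\le\beta+\Phi c$, contradicting (15). ∎

### Proof of Proposition 3.2

Let $\alpha=1/(1+u)$ and $\beta>\theta_d(u)\alpha$. By (2), $\alpha\Phi(\alpha,\beta)<\beta$. By continuity, some $\alpha'\in(\alpha,\beta)$ satisfies $\alpha'\Phi(\alpha',\beta)\le\beta$.

Lemma 3 provides a shift with $K^+(\ell)=O(2^{\alpha'|\ell|})$. For this shift, Theorem 3.3 gives $K^-(L)=O(2^{(\beta+\epsilon)|L|})$ for every $\epsilon>0$. So $\alpha^-\le\beta$, by Lemma 3. Let $\beta$ decrease to $\theta_d(u)\alpha$. ∎

### Proof of Proposition 4.1

The construction has the following property. If $x$ belongs to a top cell, every point below $x$ and outside this cell is failing, and every point above $x$ and outside this cell is safe.

By (4), $M_k\pi_k=t_k^{-\alpha+o(1)}$, which grows at least geometrically. Apply Chebyshev's inequality and the Borel–Cantelli lemma. Almost surely, for large $k$, the number of switched cells in $R_k$ lies between $M_k\pi_k/2$ and $3M_k\pi_k/2$. In particular, at least $M_k/4$ top cells are unswitched.

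**(a)** One has $V^+\le t_k$ on the switched cells of $R_k$, and $V^-\le t_k$ on its unswitched top cells. Hence
$$W^+(t_k)\ge t_k^{1-\alpha+o(1)},\qquad W^-(t_k)\ge t_k^{1-\beta+o(1)}.$$
Monotonicity and (4) extend these lower bounds to all small $t$.

It remains to prove $\alpha^+\le\alpha$ and $\alpha^-\le\beta$. If $u=1/(d-1)$, this follows from Lemma 3. Otherwise we use (7). Outside the $R_k$, each of $\mathbb U^\pm$ is, up to a null set, a union of one box of volume at most $2^{-k}$ for each $k$. These boxes contribute a convergent series for every $\gamma>0$.

Inside $R_k$, rescale the coordinates in $D_i$ to a unit cube. Partition this cube into the cells with $\sum a_j=s_i-1$ and the maximal dyadic cubes contained in $\{\sum a_j\le s_i-2\}$ or in $\{\sum a_j\ge s_i\}$.

On each diagonal of a dyadic grid, at most one cube meets both a given lower set and its complement. By considering parent cubes, the partition therefore has $O(2^{q(d_i-1)})$ cubes of side $2^{-q}$, for $0\le q\le\log_2s_i$. The sum of the $\gamma$th powers of their volumes is
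$$O\big(k\,2^{k\lambda_i(b_i-\gamma)_+}\big).$$

The safe part of $R_k$ is a union of switched cells and of cylinders over some of these cubes. For $\alpha<\gamma<1$, by (3), its contribution to (7) is at most
$$t_k^{\gamma-\alpha+o(1)}+O\big(k\,4^{-k(\gamma-\alpha)}\big).$$
The failing part is a union of products of such cubes, one from each block. This remains true after switching, because each top cell is itself such a product. For $\beta<\gamma<1$, by (3), its contribution is $O(k^r4^{-k(\gamma-\beta)})$. Both bounds are summable in $k$.

**(b)** Put $n_k=\lfloor M_k/k^2\rfloor=t_k^{-\beta+o(1)}$. When the design first visits a top cell of $R_k$, that cell is switched with conditional probability $\pi_k$, since no earlier value of $g$ depends on it. So the first $n_k$ calls visit at most $n_k\pi_k$ switched cells of $R_k$ on average. They visit more than $M_k\pi_k/4$ with probability at most $4/k^2$.

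By the property stated at the start, no point of an unvisited top cell is dominated. The Borel–Cantelli lemma gives, almost surely for large $k$,
$$p^+_{n_k}-p\ge\tfrac14M_k\pi_kt_k=t_k^{1-\alpha+o(1)},\qquad p-p^-_{n_k}\ge\big(\tfrac14M_k-n_k\big)t_k=t_k^{1-\beta+o(1)}.$$
For general $n$, use the first $k$ with $n_k\ge n$. The errors are nonincreasing in $n$, and $\log n_k\sim\log n$ by (4). ∎

### Proof of Theorem 3.1

Put $\alpha=1/(1+u)$ and $\beta=\theta_d(u)\alpha$, so that $(1-\alpha)/\beta=u/\theta_d(u)$.

**(a)** Lemma 2 and Proposition 3.2 give $\alpha^+\le\alpha$ and $\alpha^-\le\beta$. By Lemma 1, almost surely,
$$N_m\le m^{\beta+o(1)},\qquad\varepsilon^+(m)\le m^{\alpha-1+o(1)}.$$
The $n$th accepted draw thus has index at least $n^{1/\beta-o(1)}$. Therefore $p_n^+-p\le n^{-(1-\alpha)/\beta+o(1)}$.

**(b)** Use the random code of Section 4 with $\vartheta=\theta_d(u)$. It almost surely belongs to $\mathcal G_d(u)$, by Proposition 4.1(a) and Lemma 2. By Proposition 4.1(b) and Fubini's theorem, almost every realization satisfies the lower bound almost surely with respect to the randomness of the design. ∎

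### Proof of Theorem 3.2

By Proposition 4.1(a) and Lemma 1, almost every code of Section 4 has $N_m=m^{\beta+o(1)}$. Its exponents are therefore
$$\rho^+=\frac{1-\alpha}\beta=\frac u\vartheta,\qquad\rho^-=\frac{1-\beta}\beta=\frac{1+u}\vartheta-1.$$
Reflection gives the opposite order.

Conversely, suppose a code has exponents $(\rho^+,\rho^-)$, with minimum $\rho$. Lemma 1 gives $N_m=m^{1+o(1)}N_m^{-\rho+o(1)}$. So $N_m=m^{\beta+o(1)}$ with $\beta=1/(1+\rho)$, and
$$W^\pm(t)=t^{1-\alpha^\pm+o(1)},\qquad\alpha^\pm=1-\beta\rho^\pm.\tag{16}$$
The larger of $\alpha^+$ and $\alpha^-$ is $\beta>0$. Call the smaller one $\alpha$. It is positive, for otherwise Proposition 3.2 with $u\to\infty$ would give $\beta=0$, since $\theta_d\le d$.

Put $u=1/\alpha-1$ and $\vartheta=\beta/\alpha$. Lemma 3 gives $u\ge1/(d-1)$, and Proposition 3.2 gives $1\le\vartheta\le\theta_d(u)$. By (16), the pair has the stated form.

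Finally, suppose $\vartheta>1$. By (2), some block system has $\sum_i(b_i-\beta)/(b_i-\alpha)>1$, while each term is less than 1. At least two blocks therefore satisfy $b_i>\beta$, that is, $(d_i-1)\rho>1$. Hence $(\lfloor d/2\rfloor-1)\rho>1$. ∎

### Proof of Proposition 3.1

Let $\omega_n=[(p-p_n^-)(p_n^+-p)]^{-1}$. It suffices to prove $\mathrm E\,\omega_n=n^{\rho^++\rho^-+o(1)}$. The lower bound follows from the almost sure rates.

For the upper bound, recall that (16) holds with $\alpha^\pm>0$. By (8), every set of $n$ points satisfies
$$|p_n^\pm-p|\ge n^{-(1-\alpha^\pm)/\alpha^\pm-o(1)},$$
with a deterministic $o(1)$. So $\omega_n$ is bounded by a fixed power of $n$, and events whose probability decays faster than every power of $n$ can be neglected. Moreover, $p_n^+-p_n^-\ge n^{-\rho-o(1)}$ always holds.

Fix $\epsilon\in(0,1)$, and put $m=\lceil n^{1+\rho+\epsilon}\rceil$ and $t=m^{-1-\epsilon}$. For large $n$, each draw up to the $n$th acceptance is accepted with conditional probability at least $n^{-\rho-\epsilon/2}$. By Chernoff's bound, the event $\{N_m<n\}$ is negligible.

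Only draws in $\{V^\pm\le t\}$ can dominate points of that set, and each dominates a volume at most $\eta(t)$ of it. Their number among the first $m$ draws is binomial with mean $mW^\pm(t)$. It exceeds
$$q=\frac{W^\pm(t)}{2\eta(t)}=t^{-\alpha^\pm+o(1)}$$
with probability at most $(2em\,\eta(t))^q\le2^{-q}$ for large $n$. This is also negligible.

Outside these events,
$$|p_n^\pm-p|\ge\varepsilon^\pm(m)\ge\tfrac12W^\pm(t)\ge n^{-\rho^\pm-O(\epsilon)}.$$
Thus $\mathrm E\,\omega_n\le n^{\rho^++\rho^-+O(\epsilon)}$ for large $n$. Letting $\epsilon\to0$ concludes. ∎
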